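# Universality of Spiked Tensor Models with Deterministic Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the asymmetric rank-one spiked tensor model of order $d\ge3$ with a uniformly random spike and a *fixed* noise tensor. We give a short list of operator-norm conditions on the noise, checkable in polynomial time, under which the model behaves as if the noise were Gaussian.

For $d=3$ we prove that an informative branch of local maxima exists at every signal strength above the Gaussian threshold. Its singular value, alignments and contraction spectrum have the Gaussian limits, and there are no extra outliers. No branch-selection hypothesis is needed, and the theorem covers an explicit trigonometric tensor. For general $d$ we obtain the same limits at asymptotically stationary points, and at exact local maxima under a bound on the injective norm.

The proof shows that, on the vectors generated from the spike by repeated contraction, every admissible noise tensor acts like one universal tensor indexed by trees.

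## 1 Introduction

The spiked tensor model is a standard test case for recovering low-rank structure from multi-way data [23]. In its asymmetric form one observes

$$T=\beta\,x^1\otimes\cdots\otimes x^d+A,\qquad A=\frac{W}{\sqrt N},\qquad N=n_1+\dots+n_d, \tag{1.1}$$

where $x^i\in\mathbb S^{n_i-1}$ and $n_i/N\to c_i\in(0,1)$. The best rank-one approximation of $T$ maximizes $T(u^1,\dots,u^d)$ over unit vectors. The stationary points of this problem satisfy

$$T(u^1,\dots,u^{i-1},\cdot,u^{i+1},\dots,u^d)=\lambda u^i,\qquad i\in[d]. \tag{1.2}$$

For Gaussian $W$, Seddik, Guillaud and Couillet [27] derived the limits of $\lambda$ and of $\langle u^i,x^i\rangle$ above a threshold $\beta_s$. Xiang and Zhang [30] treat the same formulas for i.i.d. entries with a finite fourth moment. Both works assume that an informative, spectrally separated branch of solutions exists. Both integrate by parts in single entries of $W$, so independence is built into the method.

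We ask whether the noise has to be random at all. We fix $W$ and take $x^1,\dots,x^d$ independent and uniform on their spheres. Which individual tensors $W$ obey the Gaussian formulas?

For matrices there is little to say. The outlier location, as a function of $\beta$, determines the limiting singular value law of the noise [7]. One must therefore assume the whole Marchenko–Pastur law. For $d\ge3$ we show that a few bounds on expressions of degree at most two in $W$ are enough.

### 1.1 Main contributions

We call $W$ *quasirandom* if it satisfies the norm bounds in Assumption 1 below.

1. **Order three (Theorem 4.1).** Suppose in addition that the contractions of $A$ have a polylogarithmic spectral fourth moment. Then the informative branch exists for every $\beta>\beta_s$, is spectrally separated, and has the Gaussian limits.
2. **Arbitrary order (Theorem 5.1).** For every quasirandom $W$ and $\beta>\beta_s$, the Gaussian limits hold at a point that solves (1.2) up to $o(1)$. The point can be taken to be an exact local maximum if $A$ has polylogarithmic injective norm.
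3. **Explicit noise (Proposition 3.1).** The order-three theorem applies to
$$W_{ijk}=\sum_{a\in\mathbb F_n:\ a^2=k-j}\cos\frac{2\pi a(i-k)}{n},\qquad i,j,k\in\mathbb F_n,\quad n\text{ an odd prime}. \tag{1.3}$$
The normalized indicator of $d$-term arithmetic progressions is quasirandom for $d\ge4$, but not for $d=3$.

### 1.2 Related work

The random matrix approach to (1.2) began with Goulart, Couillet and Comon [12] and with [27]. Xiang and Zhang construct the branch for $d=3$ when $\beta\ge CN^{1/4}$. For Gaussian disorder, the symmetric model is analysed in [6, 16], and multi-species models with an external field in [15]. Sawhney and Sellke [26] prove universality of the optimal value under $2d$ moments. Contractions along fixed directions are studied in [2, 9, 21, 24]. All of these results use independent entries. Ours need no randomness in $W$, but they require a random spike.

The dominance of melonic diagrams is classical for random tensors [13]. Its occurrence for a deterministic tensor, the Wigner $3j$ symbol, was proposed by Amit and Roginsky [1]; see also [8]. In Fourier coordinates, (1.3) is a deterministic version of Kraichnan's random coupling tensor [19]. Tree expansions of iterative methods appear in [5, 18], and for deterministic matrices in [11]. The word "quasirandom" follows [10].

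Limits of fixed diagrams control neither outliers nor exact stationary points. The intrinsic freeness bounds of [3] do not give the spectral edge here either. For $d=3$, the entries of a contraction along a Gaussian vector have a covariance matrix with norm of order one.

We borrow three techniques:

- bounding a diagram by orienting it from inputs to outputs, from Mingo and Speicher [22];
- splitting an operator into creation and annihilation parts, as in [14] (see [4] and its references for recent Fock space methods);
- the rotation argument of Maurey and Pisier [25].

### 1.3 Organization

Section 2 fixes notation and recalls the Gaussian limits. Section 3 states the assumptions and gives examples. Sections 4 and 5 treat order three and general order. Section 6 outlines the proofs, and Section 7 concludes. Full proofs are in the appendices.

## 2 Preliminaries

### 2.1 Notation

We identify $u=(u^1,\dots,u^d)$ with a vector in $\mathbb R^N$, and call it a *unit tuple* if all $\|u^i\|=1$. We write $u^{-i}$ and $u^{-ij}$ for the tuple with the indicated modes omitted. For a unit tuple, $P_u$ is the projection onto the tangent space $\{h:h^i\perp u^i\text{ for all }i\}$.

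For matrices, $\|\cdot\|$ is the operator norm. The injective norm $\|A\|_{\rm inj}$ is the maximum of $|A(u)|$ over unit tuples. Constants $c,C>0$ do not depend on $N$.

### 2.2 The contraction operator

As in [27], $\Phi_d(T,u)$ is the symmetric $N\times N$ matrix with zero diagonal blocks and with $(i,j)$ block $T(\cdot,\cdot,u^{-ij})$. It is the Euclidean Hessian of $u\mapsto T(u)$.

At a solution of (1.2), the span of $u^1,\dots,u^d$ is invariant under $\Phi_d(T,u)$. It carries the eigenvalue $(d-1)\lambda$ once and the eigenvalue $-\lambda$ with multiplicity $d-1$.

### 2.3 The Gaussian limits

Let $\nu$ be the probability measure with Stieltjes transform $g=\sum_ig_i$, where the $g_i$ are the unique solution in the upper half-plane of

$$g_i^2-(g+z)g_i-c_i=0,\qquad \Im z>0. \tag{2.1}$$

For $\kappa>0$, let $s_i\in(0,1)$ solve $\sqrt{c_i}(1-s_i^2)=\kappa s_i$, and put

$$q_i=\sqrt{1-s_i^2},\quad \lambda(\kappa)=\kappa+\sum_i\sqrt{c_i}s_i,\quad \beta(\kappa)=\frac{\kappa}{\prod_iq_i},\quad \sigma(\kappa)=\sum_i\frac{s_i^2}{1+s_i^2}.$$

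For every $i$ we have

$$\lambda(\kappa)=\frac{\sqrt{c_i}}{s_i}+\sum_{j\ne i}\sqrt{c_j}s_j. \tag{2.2}$$

Each $s_i$ is decreasing, and $\sigma$ decreases from $d/2$ to $0$. Differentiation gives $\lambda'=1-\sigma$ and $(\log\beta)'=(1-\sigma)/\kappa$. Define $\kappa_s$ by $\sigma(\kappa_s)=1$, and set

$$\beta_s=\beta(\kappa_s),\qquad \lambda_+=\lambda(\kappa_s),\qquad \bar s_i=s_i(\kappa_s).$$

Each $\beta>\beta_s$ corresponds to exactly one $\kappa>\kappa_s$. We denote the associated values by $\lambda^\infty(\beta)>\lambda_+$ and $q_i(\beta)$.

These are the quantities of [27, 30]. Indeed, $g_i=-\sqrt{c_i}s_i$ is the solution of (2.1) at $z=\lambda(\kappa)$ that vanishes at infinity. It satisfies $q_i^2=1-g_i^2/c_i$ and $z+g=\beta\prod_i q_i$. It is analytic for $z>\lambda_+$ and its derivative diverges at $\lambda_+$. By Pringsheim's theorem, $\lambda_+$ is the right edge of the symmetric measure $\nu$.

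**Definition 1.** A sequence of unit tuples $u$ has *Gaussian asymptotics at $\beta>\beta_s$* if the following hold.

1. $T(u)\to\lambda^\infty(\beta)$, and $\langle u^i,x^i\rangle\to q_i(\beta)$ for all $i$.
2. The empirical spectral measure of $\Phi_d(T,u)$ converges weakly to $\nu$.
3. $\|P_u\Phi_d(T,u)P_u\|\le\lambda_++o(1)$.

For exact stationary points, these properties give the regularity, separation and alignment that are assumed in [30, Section 3].

### 2.4 Tools

**(T1) Hypercontractivity** [17]. A Hilbert-valued Gaussian polynomial $f$ of degree $k$ satisfies $\|f\|_{L^p}\le(p-1)^{k/2}\|f\|_{L^2}$ for $p\ge2$.

**(T2) Gaussian series** [29, Theorem 4.1.1]. Let $B_l$ be $a\times b$ matrices, let $g_l$ be independent standard Gaussians, and let $v=\max(\|\sum B_lB_l^\top\|,\|\sum B_l^\top B_l\|)$. Then $\|\sum g_lB_l\|$ has $L^p$ norm at most $C\sqrt{(p+\log(a+b))v}$.

**(T3) $st$-numbering** [20]. If $st$ is an edge of a 2-connected graph, the vertices can be ordered with $s$ first and $t$ last so that every other vertex has an earlier and a later neighbour.

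**(T4) Seginer's theorem** [28]. For a matrix with i.i.d. centered entries, the fourth moment of the operator norm is at most $C$ times the fourth moment of the largest Euclidean norm of a row or column.

## 3 Quasirandom noise tensors

Put $V=N^{-(d-1)/2}W$. For $S\subset[d]$, let $V_S$ be the unfolding of $V$ with rows indexed by the modes in $S$. Set $\pi_i=\prod_{l\ne i}(n_l/N)$ and $\pi_{ij}=\prod_{l\ne i,j}(n_l/N)$. For $i\neq j$ define

$$D^{ij}_{ab,a'b'}=\sum_{\mathbf k}V_{ab\mathbf k}V_{a'b'\mathbf k}-\frac{\pi_{ij}}N\delta_{aa'}\delta_{bb'}. \tag{3.1}$$

Here $a,a'$ index mode $i$, the letters $b,b'$ index mode $j$, and $\mathbf k$ runs over the other modes. We use two matrix forms of this array:

- $D^{ij}_{\rm R}$, with rows $(a,a')$ and columns $(b,b')$;
- $D^{ij}_{\rm P}$, with rows $(a,b')$ and columns $(a',b)$.

**Assumption 1 (Quasirandomness).** There is a constant $\gamma\in(0,\frac12]$ such that, with $\varepsilon=N^{-\gamma}$ and for all large $N$:

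- (Q1) $\|V_{\{i\}}V_{\{i\}}^\top-\pi_iI\|\le\varepsilon$ for all $i$;
- (Q2) $\|V_S\|\le\varepsilon$ whenever $2\le|S|\le d-2$;
- (Q3) $\|D^{ij}_{\rm R}\|\le\varepsilon$ and $\|D^{ij}_{\rm P}\|\le\varepsilon$ for all $i\ne j$.

Condition (Q2) is empty for $d=3$. The first bound in (Q3) says that the slices of $W$ form a quantum expander.

**Assumption 2 (Spectral fourth moment, $d=3$).** For all unit tuples $a$, we have $N^{-1}\operatorname{Tr}\Phi_3(A,a)^4\le(\log N)^{C}$.

**Remark 1.** Assumption 2 follows from the checkable bounds $\|D^{ij}_{\rm R}\|\le N^{-1/2}(\log N)^C$. Indeed, $B=A(\cdot,\cdot,a^3)$ satisfies $BB^\top=\pi_{13}I+ND^{13}_{\rm R}(a^3\otimes a^3)$. Hence $\|BB^\top\|_F\le\sqrt N+N\|D^{13}_{\rm R}\|$, and likewise for the other blocks.

**Proposition 3.1 (Examples).**

1. The tensor (1.3) satisfies Assumptions 1 and 2.
2. Let $d\ge4$ and let $n>d$ be prime. The tensor that equals $n^{(d-2)/2}$ on the progressions $(a,a+b,\dots,a+(d-1)b)\in\mathbb F_n^d$, and vanishes elsewhere, satisfies Assumption 1.
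3. A tensor with i.i.d. centered entries of unit variance and finite fourth moment satisfies Assumption 1, and Assumption 2 if $d=3$, with probability tending to one.

The proof is in Appendix A.

## 4 The order-three model

From now on $W$ is deterministic, and the $x^i$ are independent and uniform on their spheres.

**Theorem 4.1.** Let $d=3$, let Assumptions 1 and 2 hold, and fix $\beta_1>\beta_s$. Almost surely, for all large $N$, there is a real-analytic curve $\beta\mapsto u_*(\beta)$ on $[\beta_1,\infty)$ with the following properties.

1. Each $u_*(\beta)$ is a strict local maximum of $T$ on the product of spheres. In particular it solves (1.2).
2. $u_*(\beta)\to x$ as $\beta\to\infty$.
3. For each $\beta\ge\beta_1$, the sequence $u_*(\beta)$ has Gaussian asymptotics as $N\to\infty$.

The proof is in Appendix F. In the balanced case the limits are explicit.

**Corollary 4.2.** For the noise tensor (1.3) and every $\beta>2/\sqrt3$, almost surely $T$ has for all large $N$ a strict local maximum $u_*$ with

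$$\langle u_*^i,x^i\rangle\to q=\Big(\frac12+\frac12\sqrt{1-\frac4{3\beta^2}}\Big)^{1/2},\qquad \lambda_*=T(u_*)\to\beta q^3+\sqrt{3(1-q^2)}.$$

The spectrum of $\Phi_3(T,u_*)$ converges to the semicircle law on $[-2\sqrt{2/3},2\sqrt{2/3}]$. Its only outliers are $2\lambda_*,-\lambda_*,-\lambda_*$.

*Proof.* Take $c_i=1/3$ in Section 2.3, where $\beta=1/(\sqrt3\,q_is_i)$ and $\bar s_i^2=1/2$. Apply Theorem 4.1 and Proposition 3.1. ∎

**Remark 2.** The noise in Corollary 4.2 is much larger than the signal in injective norm. Testing the Fourier form in Appendix A on intervals of length $cn^{1/3}$ gives $\|A\|_{\rm inj}\ge c'n^{1/6}$.

## 5 Tensors of arbitrary order

**Theorem 5.1.** Let $d\ge3$, let Assumption 1 hold, and fix $\beta>\beta_s$. The following hold almost surely.

1. There are unit tuples $\hat u$ with Gaussian asymptotics such that $\|T(\cdot,\hat u^{-i})-\lambda^\infty(\beta)\hat u^i\|\to0$ for all $i$.
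2. If $\|A\|_{\rm inj}\le(\log N)^C$, then for all large $N$ there is a strict local maximum $u_*$ of $T$, and this sequence has Gaussian asymptotics.
3. The empirical spectral measure of $\Phi_d(A,x)$ converges weakly to $\nu$.

The proof is in Appendix E.

**Remark 3.** Condition (Q3) cannot be dropped. The three-term progression tensor $\sqrt n\,\mathbf 1\{i+k=2j\}$ satisfies (Q1) exactly. In Fourier coordinates, $\Phi_3(A,x)$ is a direct sum of $3\times3$ blocks with asymptotically Gaussian entries. Its limiting law has unbounded support, so part 3 fails.

## 6 Proof sketch for the main theorems

**Step 1: Diagrams.** Iterated contractions of $W$ with Gaussian vectors are sums of tensor networks. Under Assumption 1, every such network is close in operator norm to a tree, to a rank-one operator, or to zero (Appendix B).

**Step 2: A universal tensor.** The surviving trees are an orthonormal basis of a Hilbert space, on which the noise acts as an explicit tensor $\mathcal A$. There, (1.2) is solved by the square root of the law of a Galton–Watson tree. That tree is subcritical when $\beta>\beta_s$ and critical at $\beta_s$ (Appendix C).

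**Step 3: Embedding.** Trees of slowly growing size embed almost isometrically into $\mathbb R^N$, with image $\mathcal K$. Contractions along vectors of $\mathcal K$ have no outliers on the complement of a slightly larger such space (Appendix D). This gives Theorem 5.1.

**Step 4: The exact branch.** We follow the exact solution downward from $\beta=\infty$. Rotating two spike components by $\pi$ reverses the corresponding components of the solution. Integrating along this rotation shows that the solution is a vector of $\mathcal K$ plus an error whose *contraction* has small operator norm. Hence the spectral gap never closes (Appendix F).

## 7 Concluding remarks

For $d\ge3$, Gaussian behaviour near a generic spike is a property of the individual noise tensor, and it can be certified from finitely many matrix norms.

Our theorems concern the informative local maximum above $\beta_s$. They make no claim about the global maximum, which Remark 2 shows can be dominated by the noise. We also do not claim that the assumptions are necessary. For $d\ge4$ we have not removed the injective norm bound from the exact statement. In particular, for the progression tensors we prove only asymptotic stationarity.

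# APPENDIX

In the appendices $N$ is large and $c_i$ denotes $n_i/N$. The quantities of Section 2.3 are continuous in $(c_i)$, and all constants below are locally uniform in $(c_i)$.

## A Proof of Proposition 3.1

**Part 1.** Let $\chi(a)=\exp(2\pi\sqrt{-1}\,a/n)$. Summing over $b$ shows that

$$W_{ijk}=\frac1n\sum_{a+b+c=0}\chi(a^2b+ai+bj+ck).$$

So a unitary Fourier transform in each mode turns $3V$ into $n^{-1/2}\chi(a^2b)\mathbf 1\{a+b+c=0\}$. The norms in Assumption 1 are unchanged, provided the second factor in each product is conjugated. Condition (Q1) holds exactly.

Fix two modes and rename their variables $a,b$. The phase is then $f(a,b)=a^2b$, $-a^2(a+b)$ or $a(a+b)^2$, and

$$9D_{ab,a'b'}=n^{-1}\chi\big(f(a,b)-f(a',b')\big)\mathbf 1\{a+b=a'+b'\}-n^{-1}\delta_{aa'}\delta_{bb'}.$$

Below we ignore phases that depend only on $a$ or only on $b$, since they do not affect norms.

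The matrix $9D_{\rm R}$ splits into blocks indexed by $s=a'-a=b-b'$. The block $s=0$ vanishes. Every other block is $(n^{-1}\chi(\pm2sab))_{a,b}$, which has norm $n^{-1/2}$. By Remark 1, Assumption 2 holds.

The first term of $9D_{\rm P}$ splits into blocks indexed by $s=a-b'=a'-b$. Each block is

$$M=\big(n^{-1}\chi(\pm(a^2b-ab^2-2sab))\big)_{a,b}.$$

The diagonal entries of $MM^*$ equal $1/n$. The other entries are quadratic Gauss sums of modulus $n^{-3/2}$. Hence $\|M\|^2\le2n^{-1/2}$. The second term has norm $1/n$, so (Q3) holds with $\gamma=1/5$.

**Part 2.** Any two coordinates of a progression can be chosen freely, and they determine it. Since $d-2\ge2$, conditions (Q1) and (Q3) hold with zero error. For $2\le|S|\le d-2$, the matrix $V_S$ is a multiple of a partial permutation matrix, and its norm is at most $N^{-1/2}$.

**Part 3.** In an $a\times b$ matrix with these entries, the largest row norm has fourth moment at most $2b^2+Cab$. By (T4), the fourth moment of the operator norm is at most $C\max(a,b)^2$. This gives (Q2).

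Let $W_{\mathbf k}$ be the $O(N^{d-2})$ independent slices in modes $i,j$. Up to permutations, each matrix in (Q1) and (Q3) equals $N^{-(d-1)}\sum_{\mathbf k}(S_{\mathbf k}-\mathbb ES_{\mathbf k})$. Here $S_{\mathbf k}$ is $W_{\mathbf k}W_{\mathbf k}^\top$, $W_{\mathbf k}\otimes W_{\mathbf k}$ or $W_{\mathbf k}\otimes W_{\mathbf k}^\top$, so $\mathbb E\|S_{\mathbf k}\|^2\le CN^2$. Symmetrization and (T2) bound the expected norm by $CN^{-(d-2)/2}\sqrt{\log N}$. Markov's inequality and Remark 1 finish the proof. ∎

## B Tensor networks

A *network* is a finite multigraph in which each vertex has one half-edge of each colour $1,\dots,d$. Edges join half-edges of equal colour, and unjoined half-edges are *legs*. Placing $V$ at each vertex and summing over the edge indices gives a tensor indexed by the legs, which we identify with the network. A *bare line*, with no vertex, two legs and value $I$, also counts as a connected network.

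For a partition $(I,O)$ of the legs into inputs and outputs, $\|\Gamma\|_{I,O}$ is the corresponding operator norm. By (Q1) and (Q2), $\|V_S\|\le1$ for every nonempty proper subset $S$.

We use the following *parity rule*. For a vertex set $U$ and any colour, the number of half-edges of that colour leaving $U$ has the parity of $|U|$. Since $d\ge3$, no set is left by exactly one half-edge. If exactly two leave, they have the same colour.

**Lemma B.1.** Let $\Gamma$ be connected.

1. If $I,O\ne\emptyset$, the edges can be oriented acyclically so that every vertex has an input and an output. Consequently $\|\Gamma\|_{I,O}\le1$.
2. If $\Gamma$ has legs, then $\|\Gamma\|_F\le\sqrt N$. If it has none, then $|\Gamma|\le N$.

*Proof.* Bare lines are trivial. Otherwise, attach the legs in $I$ to a new vertex $s$ and those in $O$ to a new vertex $t$, and add the edge $st$. Removing $s$ or $t$ leaves this graph connected.

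Suppose that removing another vertex $v$ cuts off a set $U$ containing neither $s$ nor $t$. At most one edge of each colour leaves $U$, so by parity all $d$ half-edges of $v$ lead to $U$. Then $\Gamma=U\cup\{v\}$ has no legs, a contradiction.

So the graph is 2-connected, and (T3) gives the orientation. It expresses $\Gamma$ as a product of operators $V_S\otimes I$, which proves part 1.

For part 2, a network with legs has at least two. Apply part 1 with a single input leg. A network without legs has no bridge, so it is the trace of a connected two-leg network. ∎

A *melon* is a pair of vertices joined by $d-1$ edges. Its two other half-edges have a common colour $i$. To *remove* it is to replace it by a line and record the factor $\pi_i$.

**Lemma B.2.** Let $\Gamma$ be connected, with $v$ vertices and $I,O\neq\emptyset$. Remove melons in any order until none is left. Call the result $\Gamma_0$, and let $\pi$ be the product of the recorded factors. Then $\|\Gamma-\pi\Gamma_0\|_{I,O}\le v\varepsilon$, and one of the following holds.

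- (a) $\Gamma_0$ is a tree, possibly a bare line, in which one edge or leg separates $I$ from $O$.
- (b) $\|\Gamma_0\|_{I,O}\le v\varepsilon$.
- (c) $\|\Gamma_0-\pi_{ij}N^{-1}\phi\psi^\top\|_{I,O}\le\varepsilon$ for some $i,j$, where $\phi$ and $\psi$ are connected networks with at most $v$ vertices and with leg sets $O$ and $I$.

Case (c) cannot occur if $|I|=1$.

*Proof.* Each removal costs at most $\varepsilon$, by (Q1) and the product representation in Lemma B.1. The last sentence follows from parity. We prove the trichotomy for melon-free networks by induction on $v$.

Orient $\Gamma_0$ as in Lemma B.1. If some vertex has between $2$ and $d-2$ inputs, (Q2) gives (b). Otherwise every vertex is a *splitter*, with one input, or a *merger*, with one output.

Suppose that no edge runs from a splitter to a merger. Then the mergers form trees fed by $I$, each with one outgoing line. The splitters form trees feeding $O$, each with one incoming line. Connectedness gives (a).

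Otherwise, fix a linear order compatible with the orientation. Among edges from a splitter $a$ to a merger $b$, choose one whose ends are closest in this order. A longer directed path from $a$ to $b$ would contain a closer such edge, so none exists. We may therefore reorder the vertices to make $a$ and $b$ consecutive.

Let $k\le d-2$ be the number of edges between them. If $k\le d-3$, exchange $a$ and $b$ in the order. Both then have between $2$ and $d-2$ inputs, which gives (b).

If $k=d-2$, let $i,j$ be the two remaining colours. The pair $a,b$ acts as the first term of (3.1), with one input and one output at each vertex. This is one of the two matrix forms in (Q3). Hence

$$\|\Gamma_0-\pi_{ij}N^{-1}\Gamma'\|_{I,O}\le\varepsilon,$$

where $\Gamma'$ is obtained by deleting $a,b$ and joining the loose ends of equal colour. Each component of $\Gamma'$ contains one of the two new lines. There are three possibilities.

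- One component has leg set $I$ and another has leg set $O$. This is (c).
- One component has no legs. Cutting its new line gives a smaller connected, melon-free network with two legs and at least one vertex. It cannot satisfy (a) or (c). By induction its trace is at most $N(v-2)\varepsilon$ in modulus, and (b) follows.
- In every other case Lemma B.1 gives $\|\Gamma'\|_{I,O}\le\sqrt N$. Since $N^{-1/2}\le\varepsilon$, we again get (b). ∎

## C The universal tensor

Fix a number $r$ of source labels. A *tree of colour $i$* is either a source $(i,\alpha)$ with $\alpha\le r$, or a tuple $[\tau_l]_{l\ne i}$ in which $\tau_l$ is a tree of colour $l$. Its size $|\tau|$ is the number of nodes that are not sources.

Let $\mathcal H^i$ be the real Hilbert space with the trees of colour $i$ as an orthonormal basis. Let $\mathcal H^i_M$ be spanned by those of size at most $M$, and put $\mathcal H_M=\bigoplus_i\mathcal H_M^i$. The map $\otimes_l\tau_l\mapsto[\tau_l]$ extends to an isometry $J_i:\bigotimes_{l\ne i}\mathcal H^l\to\mathcal H^i$, whose range is orthogonal to the sources. Define the bounded multilinear form

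$$\mathcal A(u^1,\dots,u^d)=\sum_i\sqrt{c_i}\,\langle u^i,J_i(u^{-i})\rangle.$$

On basis vectors, its contraction in all modes except $i$ is

$$\mathcal A(\cdot,(\tau_l)_{l\ne i})=\sqrt{c_i}\,[\tau_l]_{l\ne i}+\sum_{j\ne i}\sqrt{c_j}\,\rho_j. \tag{C.1}$$

Here $\rho_j=\rho$ if $\tau_j=[\rho,(\tau_l)_{l\ne i,j}]$ for some tree $\rho$, and $\rho_j=0$ otherwise.

Let $\mathsf x^i=(i,1)$ and $\mathcal T=\beta\,\mathsf x^1\otimes\dots\otimes\mathsf x^d+\mathcal A$.

**Lemma C.1.** Fix $\beta_1>\beta_s$. For $\beta\ge\beta_1$ there is a unit tuple $\mathsf u$ such that

$$\langle\mathsf u^i,\mathsf x^i\rangle=q_i,\qquad \mathcal T(\cdot,\mathsf u^{-i})=\lambda^\infty\mathsf u^i,\qquad \|P_{\mathsf u}\Phi_d(\mathcal T,\mathsf u)P_{\mathsf u}\|\le\lambda_+.$$

Its distance to $\mathcal H_M$ is at most $Ce^{-cM}$, uniformly in $\beta$. It is continuous in $1/\beta\in[0,1/\beta_1]$, and equals $\mathsf x$ at $\beta=\infty$.

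*Proof.* Consider the branching process in which a node of colour $i$ is the source $\mathsf x^i$ with probability $q_i^2$, and otherwise has one child of each other colour. Put $v_i=s_i^2/(1+s_i^2)$. The mean matrix sends $v$ to the vector with entries $s_i^2(\sigma-v_i)$, and these are less than $v_i$ because $\sigma<1$.

So the process is subcritical, and its total size has an exponential tail. The tail bound is uniform because the $s_i$ decrease with $\beta$. Let $\mathbb P_i$ be the law of the tree, and put $\mathsf u^i=\sum_\tau\mathbb P_i(\tau)^{1/2}\tau$. This unit vector has the stated decay and continuity, and

$$\mathsf u^i=q_i\mathsf x^i+s_iJ_i(\mathsf u^{-i}). \tag{C.2}$$

Since $\beta\prod_{l\ne i}q_l=\sqrt{c_i}q_i/s_i$, equations (C.2) and (2.2) give

$$\mathcal T(\cdot,\mathsf u^{-i})=\frac{\sqrt{c_i}q_i}{s_i}\mathsf x^i+\sqrt{c_i}J_i(\mathsf u^{-i})+\sum_{j\ne i}\sqrt{c_j}s_j\mathsf u^i=\lambda^\infty\mathsf u^i.$$

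Now let $h$ be tangent at $\mathsf u$. Put

$$b_i=\langle h^i,s_i\mathsf x^i-q_iJ_i(\mathsf u^{-i})\rangle,\qquad k^i=\sum_{j\ne i}J_i(h^j,\mathsf u^{-ij}).$$

Then $\langle h^i,\mathsf x^i\rangle=s_ib_i$ and $\|k^i\|^2=\sum_{j\ne i}\|h^j\|^2$. Also $k^i$ is orthogonal to $\mathsf x^i$ and to $J_i(\mathsf u^{-i})$.

The noise part of $\langle h,\Phi_d(\mathcal T,\mathsf u)h\rangle$ is $2\sum_i\sqrt{c_i}\langle h^i,k^i\rangle$. Put $\omega_i=\sqrt{c_i}/\bar s_i$. By (2.2) at $\kappa_s$, its modulus is at most

$$\sum_i\Big(\omega_i(\|h^i\|^2-b_i^2)+\sqrt{c_i}\,\bar s_i\|k^i\|^2\Big)=\lambda_+\|h\|^2-\sum_i\omega_ib_i^2.$$

With $w_i=\sqrt{c_i}s_i\le\omega_i$, the signal part is $(\sum_i\sqrt{w_i}b_i)^2-\sum_iw_ib_i^2$. This is at least $-\sum_i\omega_ib_i^2$. It is at most $\sum_i\omega_ib_i^2$ by Cauchy–Schwarz, because

$$\sum_i\frac{w_i}{w_i+\omega_i}=\sum_i\frac{s_i\bar s_i}{1+s_i\bar s_i}\le\sigma(\kappa_s)=1.$$

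Adding the two parts proves the norm bound. ∎

The stationarity and norm claims used only (C.2). They remain true if each $\mathsf x^i$ is any unit vector in the span of the sources.

**Lemma C.2.** Let $u$ be a unit tuple supported on trees that avoid the label $r$. Let $\nu_j$ be the spectral measure of $\Phi_d(\mathcal A,u)$ at the source $(j,r)$. Then $\sum_jc_j\nu_j=\nu$.

*Proof.* Put $v_j=(j,r)$. For a word $w$ of colours ending in $l$, and for $i\ne l$, put $v_{wi}=J_i(v_w,u^{-il})$. These vectors are orthonormal, because the word records the colours on the path from the unique source labelled $r$ to the root.

By (C.1), $\Phi_d(\mathcal A,u)$ acts on their span as the adjacency operator of the tree of words, with weight $\sqrt{c_i}$ between $w$ and $wi$. The Schur complement formula shows that the Stieltjes transforms $G_j$ of $\nu_j$ satisfy $G_j=-(z+\sum_{i\ne j}c_iG_i)^{-1}$. This is (2.1) for $g_j=c_jG_j$. ∎

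## D Embedding the universal tensor

Let $m=\lceil(\log\log N)^2\rceil$. We use the following terms, in which $C$ may be any constant.

- A size or degree is *short* if it is at most $m^C$.
- A quantity is *moderate* if it is at most $\exp(m^C)$.
- A quantity is *negligible* if it is at most $\varepsilon\exp(m^C)$.
- An event holds *with overwhelming probability* (w.o.p.) if, for any prescribed moderate $p$, it fails with probability at most $e^{-p}$ for large $N$.

Powers of $\log N$ are moderate, and moderate quantities are $N^{o(1)}$. By (T1), a polynomial of short degree that is negligible in $L^2$ is at most $\sqrt\varepsilon$ w.o.p.

Let $G^{i,\alpha}\in\mathbb R^{n_i}$, $\alpha\le r$, be independent standard Gaussian vectors. Define a linear map $\iota$ on finite combinations of trees by $\iota(i,\alpha)=G^{i,\alpha}/\sqrt{n_i}$ and

$$\sqrt{c_i}\,\iota[\tau_l]_{l\ne i}=A(\cdot,(\iota\tau_l)_{l\ne i})-\sum_{j\ne i}\sqrt{c_j}\,\iota\rho_j. \tag{D.1}$$

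By (C.1), we have the exact identity

$$A(\cdot,(\iota u^l)_{l\ne i})=\iota\,\mathcal A(\cdot,u^{-i}). \tag{D.2}$$

Put $\mathcal K_M=\iota\mathcal H_M\subset\mathbb R^N$.

**Theorem D.1.** Let Assumption 1 hold and let $M\ge1$ be short. The following hold w.o.p., for all $h,h'\in\mathcal H_M$ and all unit tuples $u\in\mathcal H_M$.

1. $|\langle\iota h,\iota h'\rangle-\langle h,h'\rangle|\le\sqrt\varepsilon\,\|h\|\|h'\|$.
2. $\|\Phi_d(A,\iota u)\|\le C$.
3. The compression of $\Phi_d(A,\iota u)$ to $\mathcal K_{2dM}^\perp$ has norm at most $\lambda_++C/m$.

### D.1 Wick polynomials

Let $\Gamma$ be a connected network in which some legs are *free* and the others carry source labels. Write $:\!\Gamma\!:$ for the Wick-ordered contraction of the labelled legs with the corresponding vectors $G^{i,\alpha}$. We use three standard facts [17].

- A product of Wick polynomials is the sum, over partial pairings of legs with the same colour and label in different factors, of the Wick polynomials of the glued networks.
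- If there are $k$ labelled legs, then $\mathbb E\|:\!\Gamma\!:\|_F^2\le k!\,\|\Gamma\|_F^2$. This holds for any coefficient tensor.
- With $\partial_a^*=G_a-\partial_a$, multiplication by $:\!G_{a_1}\cdots G_{a_k}\!:$ equals $\sum_{S\subset[k]}\prod_{l\in S}\partial^*_{a_l}\prod_{l\notin S}\partial_{a_l}$, and $[\partial_a,\partial_b^*]=\delta_{ab}$.

Thus multiplication by $:\!\Gamma\!:$ is a sum of *normally ordered terms*, whose bilinear forms are

$$\mathbb E\,\langle\nabla^{k'}h',\Gamma\,\nabla^{k}h\rangle. \tag{D.3}$$

Here $I$ is the set of legs contracted with $\nabla^kh$, and $O$ is the set contracted with $\nabla^{k'}h'$. For $\deg h\le L$ we have $\|\nabla^kh\|_{L^2}\le L^{k/2}\|h\|_{L^2}$. So for short networks and moderate $L$, such a term acts on polynomials of degree at most $L$ with norm at most a moderate multiple of $\|\Gamma\|_{I,O}$.

A *field* is a combination of vectors $y_\Gamma=N^{-1/2}:\!\Gamma\!:$, where the networks are connected and short, with one free leg of a fixed colour, and the absolute coefficients have moderate sum. The number of short networks is moderate.

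Contracting $A$ with $d-1$ fields gives a field. Contracting it with $d-2$ fields gives a matrix

$$X=\sum_\Gamma b_\Gamma:\!\Gamma\!:\,,\qquad \sum_\Gamma|b_\Gamma|\text{ moderate}, \tag{D.4}$$

where each $\Gamma$ is connected and has both free legs at one vertex. By Lemma B.1, multiplication by $X$ or $X^\top$ has moderate norm on polynomials of moderate degree. Applying this to $\mathbb E\operatorname{Tr}(X^\top X)^{\lceil\log N\rceil}$ shows that $\mathbb E\|X\|^4$ is moderate.

### D.2 Proof of part 1

Regard a tree $\tau$ as a network whose free leg is at the root. Let $w(\tau)$ be the product of $c_l^{-1/2}$ over all nodes, sources included, where $l$ is the colour of the node. Put $\bar y_\tau=w(\tau)y_\tau$. Let $\pi(\tau)$ be the product of $\pi_l$ over the nodes that are not sources. By induction,

$$w(\tau)^2\pi(\tau)=1/c_i\quad\text{for }\tau\text{ of colour }i. \tag{D.5}$$

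All trees below are short, and $\approx$ means equality up to an error that is negligible in $L^2$.

*Fields are combinations of trees.* Apply Lemma B.2 with $I$ equal to the free leg. It shows that every $y_\Gamma$ is $\approx0$, or is $\approx$ a moderate multiple of some $\bar y_\tau$ with no more vertices than $\Gamma$.

*Inner products.* Expand $\langle\bar y_\tau,\bar y_{\tau'}\rangle$ over pairings. A term with unpaired legs has the prefactor $1/N$ and Frobenius norm at most $\sqrt N$, so it is negligible. A complete pairing gives $1/N$ times the trace of a two-leg network.

In this network, a melon consists of one vertex from each tree, with all their children being sources paired with each other. Removing it replaces the two vertices by a paired couple of sources. Hence the network reduces to a bare line exactly when $\tau=\tau'$ and the pairing is the identity. Lemma B.2 and (D.5) give

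$$\langle\bar y_\tau,\bar y_{\tau'}\rangle\approx\delta_{\tau\tau'}. \tag{D.6}$$

*Contractions.* Expand $A(\cdot,(\bar y_{\tau_l})_{l\ne i})$ over pairings, and let $a$ be the new vertex. The empty pairing gives $\sqrt{c_i}\,\bar y_{[\tau_l]}$. A nonempty pairing creates a cycle through $a$. Removing a melon that does not contain $a$ leaves a network of the same kind, again with a nonempty pairing. So by Lemma B.2 the term is negligible unless $a$ eventually lies in a melon.

In that case the partner of $a$ is the top vertex of some $\tau_j$. Every other $\tau_l$ must be paired identically with the child of colour $l$ of that vertex. Thus $\tau_j=[\rho,(\tau_l)_{l\ne i,j}]$, the pairing is unique, and the network reduces to $\rho$. By (D.5), the coefficient of $\bar y_\rho$ is $c_j^{-1/2}\pi_i\prod_{l\ne i,j}c_l^{-1}=\sqrt{c_j}$.

So the vectors $\bar y_\tau$ satisfy (D.1) up to negligible errors.

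*Conclusion.* Each step of (D.1) introduces a moderate number of pairings, and there is a short number of steps. Hence the $\iota\tau$ are fields. Let $e_k$ be the largest $L^2$ norm of $\iota\tau-\bar y_\tau$ over $|\tau|\le k$, so that $e_0=0$.

Telescope the contraction in (D.1), and use the moderate bound on $\mathbb E\|X\|^4$ together with (T1). This gives $e_k\le\Lambda_0(e_{k-1}+\varepsilon)$ for $k\le M$, with one moderate $\Lambda_0$. Therefore $\iota\tau\approx\bar y_\tau$.

Since $\dim\mathcal H_M\le C^M$ is moderate, (D.6) and (T1) prove part 1. They also show that the error in part 1 is negligible in $L^2$.

### D.3 Proof of parts 2 and 3

First fix $u$ and put $X=\Phi_d(A,\iota u)$. Let $\Psi$ be the set of connected labelled networks with one free leg and at most $2dM$ vertices. Let $h$ be an $\mathbb R^N$-valued polynomial of degree at most a moderate $L$, with $\mathbb E\|h\|^2=1$. Put

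$$Q(h)=\sum_{\psi\in\Psi}\mathbb E\langle y_\psi,h\rangle^2.$$

Call a quantity *harmless* if its modulus is at most $\Lambda Q(h)$ plus a negligible term, where $\Lambda$ is moderate and does not depend on $L$.

**Step 1: A term (D.3) in case (b) or (c) of Lemma B.2 is harmless.** Here $h$ and $h'$ in (D.3) are components of our $h$, and $I$ and $O$ each contain one free leg. Case (b) is immediate.

In case (c), the term is, up to a negligible error, at most

$$\|N^{-1/2}\phi(\nabla^{k'}h)\|_{L^2}\,\|N^{-1/2}\psi(\nabla^kh)\|_{L^2}.$$

Expand $\langle y_\psi,h\rangle$ into normally ordered terms. The term without $\partial^*$ is $N^{-1/2}\psi(\nabla^kh)$. Every other term has both inputs and outputs, so Lemma B.1 and the factor $N^{-1/2}$ make it negligible. The same holds for $\phi$, which proves the claim.

**Step 2: Creation and annihilation.** Expand each block $X^{ij}$ as in (D.4). By parity, every network has a labelled leg. Let $\mathcal C$ be the sum of the normally ordered terms of $X$ that contain only $\partial^*$. The terms that contain only $\partial$ sum to $\mathcal C^*$.

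Any other term has two edge-disjoint paths from $I$ to $O$. One joins the free legs and the other joins two labelled legs. Removing melons preserves this property, so case (a) is excluded. Therefore

$$\mathbb E\langle h,Xh\rangle=2\sum_i\mathbb E\langle h^i,(\mathcal Ch)^i\rangle+\text{harmless}. \tag{D.7}$$

**Step 3: The size of $\mathcal Ch$.** Put $\mathbb E\|(\mathcal Ch)^i\|^2$ in normal order. Each term joins a network $\Gamma$ from $X^{ij}$ to a network $\Gamma'$ from $X^{ij'}$ along an edge $aa'$ of colour $i$, and pairs some of their labelled legs. The remaining free legs sit at $a$ and $a'$. The set $I$ consists of the free leg at $a$ and the unpaired legs of $\Gamma'$. The set $O$ consists of the free leg at $a'$ and the unpaired legs of $\Gamma$.

If the pairing is empty, each of $\Gamma$ and $\Gamma'$ contains a path from $I$ to $O$. So (a) is excluded.

If the pairing is nonempty, the edge $aa'$ lies on a cycle, and it does so until $a$ or $a'$ is removed. Because these vertices carry free legs, a melon containing one of them must be the pair $\{a,a'\}$. That melon is then the entire network. So (a) is possible only for complete pairings.

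The complete pairings sum to $\mathbb E[X^{j'i}X^{ij}]$, which vanishes by parity if $j\ne j'$. If $j=j'$, Lemma B.2 shows that it is a scalar matrix up to a negligible error in operator norm.

To find the scalar, take a source $\mathsf y$ of colour $j$ with a new label. Then

$$n_j^{-1}\operatorname{Tr}\mathbb E[X^{ji}X^{ij}]=\mathbb E\|X^{ij}\iota\mathsf y\|^2.$$

By (D.2), $X^{ij}\iota\mathsf y=\sqrt{c_i}\,\iota J_i(\mathsf y,u^{-ij})$. So the $L^2$ form of part 1 shows that the scalar is $c_i$, up to a negligible error. Hence

$$\mathbb E\|(\mathcal Ch)^i\|^2=c_i\sum_{j\ne i}\mathbb E\|h^j\|^2+\text{harmless}. \tag{D.8}$$

Apply the inequality $2ab\le\frac{\sqrt{c_i}}{\bar s_i}a^2+\frac{\bar s_i}{\sqrt{c_i}}b^2$ in (D.7). With (D.8) and (2.2), it gives

$$|\mathbb E\langle h,Xh\rangle|\le\lambda_++1/m+\Lambda Q(h). \tag{D.9}$$

**Step 4: From polynomials to eigenvalues.** Let $Z=\pm X-\Lambda\sum_\psi y_\psi y_\psi^\top$, a matrix polynomial of short degree $k_0$.

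Expand multiplication by $\|y_\psi\|^2$ into normally ordered terms. By Lemma B.1, it is a moderate constant independent of $L$, plus a negligible operator. With (D.9), this shows that the compression of $Z$ to polynomials of degree at most $L$ has spectrum in $[-B,\lambda_++1/m]$. Here $B$ is moderate and independent of $L$.

Take $L=\ell k_0$ with $\ell$ moderate. Applied to a constant vector, the $\ell$-th powers of $B+Z$ and of its compression agree. Hence

$$\mathbb E\operatorname{Tr}(B+Z)^{2\ell}\le N(B+\lambda_++1/m)^{2\ell}.$$

Since $\ell$ can be any moderate number, Markov's inequality gives $Z\preceq(\lambda_++2/m)I$ w.o.p.

By Section D.2, every $y_\psi$ lies within $\sqrt\varepsilon$ of $\mathcal K_{2dM}$ w.o.p. This proves part 3 for the fixed $u$. By (D.2), and part 1 with $3dM$ in place of $M$, the restriction of $X$ to $\mathcal K_{2dM}$ has bounded norm. As $X$ is symmetric, part 2 follows for this $u$.

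**Step 5: Uniformity.** Take a $1/m$-net of the unit sphere of each $\mathcal H^i_M$. Its cardinality has moderate logarithm, so both bounds hold w.o.p. on the product of the nets. By multilinearity, the supremum of each block norm over unit tuples is at most twice its maximum over the nets. This proves part 2. Part 3 then extends from the nets with error $C/m$. ∎

## E Proof of Theorem 5.1

Fix $\beta_1>\beta_s$, and put $t=1/\beta\in[0,t_1]$ with $t_1=1/\beta_1$. For a tuple $\xi$ of nonzero vectors, set $x^i=\xi^i/\|\xi^i\|$ and

$$F_t(u)=\prod_i\langle x^i,u^i\rangle+tA(u),\qquad \mu_t=t\lambda^\infty(1/t),\qquad \mu_0=1.$$

Thus $F_t=T/\beta$, and $\mu_t-t\lambda_+\ge c$ on $[0,t_1]$.

Let $\iota_\xi$ be defined by (D.1) with one label and $\iota_\xi(i,1)=\xi^i$. Project the tuple $\mathsf u$ of Lemma C.1 onto $\mathcal H_m$, apply $\iota_\xi$, and normalize each component. Call the result $\hat u=\hat u(t,\xi)$.

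Put $\delta=e^{-c_0m}$ for a small constant $c_0>0$. This is smaller than every negative power of $\log N$. Call $\xi$ *good* if $\frac12\le\|\xi^i\|\le2$ for all $i$ and, for all $t\in[0,t_1]$, the tuple $\hat u$ is defined and satisfies

$$\|\Phi_d(A,\hat u)\|\le C,\qquad \|\nabla F_t(\hat u)-\mu_t\hat u\|+\sum_i|\langle\hat u^i,x^i\rangle-q_i|\le\delta, \tag{E.1}$$

$$\|P_{\hat u}\nabla^2F_t(\hat u)P_{\hat u}\|\le t\lambda_++Cm^{-1/2}. \tag{E.2}$$

Now take $r=2$. For $\theta\in(\mathbb R/2\pi\mathbb Z)^d$, put $\mathsf x^i_\theta=\cos\theta_i\,(i,1)+\sin\theta_i\,(i,2)$ and $\xi_\theta=\iota\mathsf x_\theta$. We realize the spike in (1.1) as the normalization of $\xi_0$.

**Lemma E.1.** W.o.p., $\xi_\theta$ is good for every $\theta$, and $\hat u(t,\xi_\theta)\in\mathcal K_m$.

*Proof.* Substituting $\mathsf x^i_\theta$ for the sources embeds the one-label model isometrically into the two-label model. This embedding preserves sizes and commutes with (C.1). Its composition with $\iota$ therefore satisfies (D.1), so it equals $\iota_{\xi_\theta}$. Now (E.1) follows from Lemma C.1, (D.2) and Theorem D.1.

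For (E.2), let $Y=\nabla^2F_t(\hat u)$ and $E_j=\mathcal K_{2dm(j+1)}$ for $0\le j\le m$. By (D.2), $YE_{j-1}\subset E_j$. Given a unit tangent vector $h$, choose $1\le j\le m$ such that its component in $E_j\ominus E_{j-1}$ has norm at most $m^{-1/2}$. Let $h'$ and $h''$ be its components in $E_{j-1}$ and $E_j^\perp$. Then $\langle h'',Yh'\rangle=0$, so

$$\langle h,Yh\rangle=\langle h',Yh'\rangle+\langle h'',Yh''\rangle+O(m^{-1/2}).$$

The vector $h'$ is tangent at $\hat u$. By Theorem D.1(1) and Lemma C.1, the first term has modulus at most $(t\lambda_++C\delta)\|h'\|^2$. The vector $h''$ is orthogonal to the spike and to $\mathcal K_{2dm}$. By Theorem D.1(3), the second term has modulus at most $(t\lambda_++C/m)\|h''\|^2$. ∎

*Proof of Theorem 5.1.* Let $X=\Phi_d(A,\hat u(t,\xi_0))$ and $\zeta^j=\iota(j,2)$. The matrix $X$ has bounded norm w.o.p. and is independent of $\zeta^j$. By concentration of Gaussian quadratic forms, for each fixed $k$, almost surely

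$$n_j^{-1}\operatorname{Tr}(X^k)^{jj}=\langle\zeta^j,X^k\zeta^j\rangle+o(1).$$

By (D.2), Theorem D.1(1) and Lemma C.2, the spectral moments of $X$ converge to those of $\nu$. Taking $t=0$ proves part 3. The signal changes $\Phi_d$ by a matrix of rank at most $d$. So Lemma E.1 and the Borel–Cantelli lemma prove part 1.

For part 2, let $u=\hat u+z$ be a unit tuple with $\|z\|=\sqrt\delta$. Then $\langle\hat u^i,z^i\rangle=-\|z^i\|^2/2$. Taylor's formula, (E.1) and (E.2) give

$$F_t(u)-F_t(\hat u)\le-\tfrac12(\mu_t-t\lambda_+-o(1))\,\delta+(\log N)^C\delta^{3/2}<0.$$

Hence $F_t$ has a local maximum $u_*$ within distance $\sqrt\delta$ of $\hat u$. The matrices $\Phi_d(T,u_*)$ and $\Phi_d(T,\hat u)$ differ by at most $(\log N)^C\sqrt\delta$ in norm. So $u_*$ has Gaussian asymptotics. It is a strict maximum because $\lambda^\infty>\lambda_+$. ∎

## F Proof of Theorem 4.1

We keep the notation of Appendix E. For $d=3$, the matrix $\Phi_3(A,z)$ is linear in $z$. Define

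$$\|z\|_\Phi=\|z\|+\|\Phi_3(A,z)\|,\qquad |B|_4=\big(N^{-1}\operatorname{Tr}(B^\top B)^2\big)^{1/4}.$$

By (Q1) and Assumption 2, with $K=(\log N)^C$, every $z$ satisfies

$$\|z\|_\Phi\le C\sqrt N\|z\|,\qquad |\Phi_3(A,z)|_4\le K\|z\|. \tag{F.1}$$

Let $M=m(m+2)$. By Theorem D.1, w.o.p.

$$\|k\|_\Phi\le C\|k\|\qquad\text{for all }k\in\mathcal K_M. \tag{F.2}$$

### Step 1: The branch up to an exit time

Let $\xi$ be good. For a unit tuple $u$, put

$$\mathcal L(u)=P_u\big(F_t(u)I-\nabla^2F_t(u)\big)P_u+I-P_u.$$

On the tangent space, this is minus the Riemannian Hessian of $F_t$. By (E.1) and (E.2), there are constants $\delta_0,c,C_1>0$ such that

$$cI\preceq\mathcal L(u)\preceq C_1I\qquad\text{whenever }z=u-\hat u\text{ has }\|z\|_\Phi\le\delta_0. \tag{F.3}$$

For such $u$, we have $|F_t(u)-F_t(\hat u)|\le C\|z\|$ and

$$\nabla F_t(u)-\nabla F_t(\hat u)=\nabla^2F_t(\hat u)z+O(\delta_0\|z\|).$$

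Suppose that $u$ is also stationary, so that $\nabla F_t(u)=F_t(u)u$. Subtract the approximate equation in (E.1) and apply $P_{\hat u}$. Since $\|z-P_{\hat u}z\|\le\|z\|^2$, we obtain $\|\mathcal L(\hat u)z\|\le C\delta_0\|z\|+C\delta$. After decreasing $\delta_0$, this gives

$$\|u-\hat u\|\le C\delta. \tag{F.4}$$

At $t=0$, the tuple $\hat u=x$ is stationary. By (F.3) and the implicit function theorem, it continues to a unique analytic curve $u(t,\xi)$ of nondegenerate local maxima for $0\le t\le t^*(\xi)$. Here $t^*(\xi)$ is the first time at which $\|u-\hat u\|_\Phi=\delta_0$, or $t_1$ if there is no such time. On this interval,

$$\|\partial_tu\|=\|\mathcal L(u)^{-1}P_u\nabla A(u)\|\le C. \tag{F.5}$$

### Step 2: Dependence on the spike

Let $\mathcal S(u)$ be the derivative of $\nabla F_t(u)$ with respect to $\xi$, at fixed $u$. It involves only the signal term. In operator norm it is bounded, and Lipschitz in $u$. The $i$-th component of $\mathcal S(u)\dot\xi$ lies in the span of $\xi^i$ and $\dot\xi^i$.

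For $t\le t^*(\xi)$, the derivative of the branch with respect to $\xi$ is $\mathcal R(u)=\mathcal L(u)^{-1}P_u\mathcal S(u)$. By (F.1), (F.4) and the resolvent identity, $|\mathcal R(u)-\mathcal R(\hat u)|_4\le CK\delta$. Put

$$\widetilde{\mathcal R}=C_1^{-1}\sum_{k=0}^{m-1}\big(I-\mathcal L(\hat u)/C_1\big)^kP_{\hat u}\mathcal S(\hat u).$$

If $c_0$ is small enough, (F.3) gives $\|\mathcal R(\hat u)-\widetilde{\mathcal R}\|\le C\delta$.

Define $E(t,\xi)=\mathcal R(u)-\widetilde{\mathcal R}$ when $\xi$ is good and $t\le t^*(\xi)$, and $E(t,\xi)=0$ otherwise. This matrix depends only on $(t,\xi)$, and

$$|E(t,\xi)|_4\le CK\delta. \tag{F.6}$$

### Step 3: The error along a random rotation

Let $\Theta$ be the set of $\theta$ with at least two coordinates in $\{0,\pi\}$. It is a connected union of twelve circles, and it is invariant under adding $\pi$ to any coordinate. On a circle where $\theta_i$ varies, the velocity $\dot\xi_\theta$ is supported in mode $i$. At each fixed $\theta$, it has law $N(0,I/n_i)$ and is independent of $\xi_\theta$.

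Fix $t$ and $\theta$, condition on $\xi_\theta$, and write $E=E(t,\xi_\theta)$. Let $E^3$ be its block from mode $i$ to mode 3. The $(1,2)$ block of $\Phi_3(A,E\dot\xi_\theta)$ is a Gaussian series with coefficients $B_l=n_i^{-1/2}A(\cdot,\cdot,E^3e_l)$. For a unit vector $h$, Hölder's inequality and (F.1) give

$$\sum_l\|B_l^\top h\|^2=n_i^{-1}\|A(h,\cdot,\cdot)E^3\|_F^2\le CK^2|E|_4^2.$$

The same bound holds for the transposes and for the other blocks. Also $\mathbb E\|E\dot\xi_\theta\|^2\le C|E|_4^2$. Take $p=\log^2N$. By (T2), (F.6) and Minkowski's inequality,

$$\Big\|\int_\Theta\|E(t,\xi_\theta)\dot\xi_\theta\|_\Phi\,d\theta\Big\|_{L^p}\le C\sqrt p\,K^2\delta.$$

By Markov's inequality, with probability at least $1-CNe^{-\log^2N}$,

$$\int_\Theta\|E(t,\xi_\theta)\dot\xi_\theta\|_\Phi\,d\theta\le\sqrt\delta\qquad\text{for all }t\in N^{-1}\mathbb Z\cap[0,t_1]. \tag{F.7}$$

### Step 4: The branch does not exit

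Work on the event that (F.2), (F.7), Theorem D.1 and Lemma E.1 hold. Let $t^\dagger=\inf_{\theta\in\Theta}t^*(\xi_\theta)$, and take a grid point $t\le t^\dagger$. By nondegeneracy and uniqueness of continuation, $\theta\mapsto u(t,\xi_\theta)$ is smooth on each circle, with derivative

$$\widetilde{\mathcal R}\,\dot\xi_\theta+E(t,\xi_\theta)\dot\xi_\theta.$$

The first term lies in $\mathcal K_M$. Indeed, $P_{\hat u}\mathcal S(\hat u)\dot\xi_\theta\in\mathcal K_m$, and $\mathcal L(\hat u)$ maps $\mathcal K_k$ into $\mathcal K_{k+m+1}$. The space $\mathcal K_M$ is the same for all $\theta$.

Changing the signs of $\xi^i,\xi^j,u^i,u^j$, for $i\ne j$, leaves $F_t$ unchanged. By uniqueness, adding $\pi$ to $\theta_i$ and $\theta_j$ therefore changes the sign of $u^i(t,\xi_\theta)$. Integrate the derivative along a simple path in $\Theta$ between these two points. By (F.7),

$$u^i(t,\xi_\theta)=k+\eta,\qquad k\in\mathcal K_M,\qquad \|\eta\|_\Phi\le\sqrt\delta.$$

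The vector $k-\hat u^i$ lies in $\mathcal K_M$, and by (F.4) its Euclidean norm is at most $C\sqrt\delta$. So (F.2) yields

$$\|u(t,\xi_\theta)-\hat u(t,\xi_\theta)\|_\Phi\le C\sqrt\delta\qquad\text{for all }\theta\in\Theta.$$

Now let $t\le t'\le\min(t+2/N,\,t^*(\xi_\theta))$. Between $t$ and $t'$, the branch moves by $O(N^{-1/2})$ in $\|\cdot\|_\Phi$, by (F.5) and (F.1). The tuple $\hat u$ moves by $o(1)$ in the same norm, by the uniform continuity in Lemma C.1, Theorem D.1(1) and (F.2). Hence, uniformly,

$$\|u(t',\xi_\theta)-\hat u(t',\xi_\theta)\|_\Phi=o(1). \tag{F.8}$$

Suppose that $t^\dagger<t_1$. Choose $\theta$ with $t^*(\xi_\theta)<\min(t_1,t^\dagger+1/N)$, and let $t$ be the last grid point not exceeding $t^\dagger$. Then (F.8) at $t'=t^*(\xi_\theta)$ contradicts the definition of $t^*$. Therefore $t^\dagger=t_1$, and (F.8) holds on all of $[0,t_1]$.

Set $u_*(\beta)=u(1/\beta,\xi_0)$. This is an analytic curve of strict local maxima that tends to $x$ as $\beta\to\infty$. By (F.8), it inherits the Gaussian asymptotics of $\hat u$ proved in Appendix E. The failure probabilities are summable in $N$, so the Borel–Cantelli lemma completes the proof. ∎
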